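\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fr}[1]{\{\!\{#1\}\!\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Exact Optimality of the Integer, $E_8$, and Leech Lattices in High-Resolution Rate-Distortion-Perception Coding with Ample Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the high-resolution limit of the quadratic distortion-rate-perception function with i.i.d.\ reconstruction in dimensions $1$, $8$, and $24$. The squared Wasserstein-2 perception level is any fixed positive number. The common randomness rate is any finite number above a threshold, which depends only on the dimension and is not made explicit. The source is Gaussian or, more generally, has an almost everywhere continuous density, a finite second moment, and a finite differential entropy. Under these conditions, randomized rounding to the integer, $E_8$, or Leech lattice, followed by lattice-valued noise at the decoder, is optimal among all schemes. The corresponding problem with a deterministic decoder, which extends entropy-constrained quantization, is solved as well. The proof rests on a sharp entropic inequality whose extremizers are lattices.
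\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{erception}-aware compression constrains the distribution of the reconstruction in addition to its distance from the source \cite{BM19}. When this constraint concerns the whole sequence, randomness shared by the encoder and the decoder becomes a resource \cite{SLY15,Wagner22}. Xie \emph{et al.} \cite{XLCZ24,XLCYZ24} studied the formulation in which the reconstruction must be i.i.d., with a marginal distribution close to that of the source. It has a single-letter characterization, but evaluating it is difficult even for a Gaussian source. They showed in \cite{XLCYZ24} that, under a weak perception constraint, Shannon's distortion-rate function is out of reach with finite common randomness, and that Gaussian reconstruction is beaten at low rates by entropy-constrained scalar quantization. They suggested that discrete reconstructions might be preferable. If the i.i.d.\ requirement is dropped, the Gaussian problem has a closed-form solution \cite{QCYX25}.

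This leaves open what the optimal reconstruction is, and what replaces the Gaussian extremal inequality that usually accompanies a single-letter formula. Quantization theory points to lattices. Uniform scalar quantization is optimal at high resolution \cite{GP68}, and in higher dimensions Gersho conjectured that optimal cells become congruent \cite{Gersho79}. The best known quantizers in dimensions $8$ and $24$ are the $E_8$ and Leech lattices \cite{CS99}. However, the exact optimality results that we know of above dimension two compare a lattice only with other lattices; see \cite{CS99,Liu26}.

We prove that the integer, $E_8$, and Leech lattices solve the problem of \cite{XLCYZ24} at high resolution in their respective dimensions, for every sufficiently large common randomness rate $R_c$. The result holds for any fixed positive Wasserstein perception level and a broad class of sources with densities. The competing reconstructions are arbitrary and need not be discrete. The answer is exact at each such $R_c$, and not merely asymptotic in $R_c$. It shows that the price of i.i.d.\ reconstruction at high resolution is doubly exponentially small in $R_c$, whereas Gaussian reconstruction pays an exponentially small price. Small values of $R_c$, which include Gersho's problem, are not covered.

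Several ingredients are borrowed. Randomized rounding to a lattice and the flatness of a periodized Gaussian are familiar from \cite{MR07,LLBS14}. The reduction to uniform sources follows the Lagrangian method of \cite{GLL02}. The converse uses the auxiliary functions of Cohn and Elkies \cite{CE03}, constructed in dimensions $8$ and $24$ in \cite{Viazovska17,CKMRV17}. The closest earlier results are the universal optimality theorems \cite{CK07,CKMRV22}, which concern pair energies of equally weighted points of prescribed density. Our functional is a Gaussian pair energy to leading order, but it contains interactions of all orders and is defined on arbitrary measures. To reach an exact statement we charge all errors to defects, in the spirit of Theil's crystallization proof \cite{Theil06}; stability of the two sphere packings is studied in \cite{BRR24}. In channel coding, integer-lattice inputs arise as high signal-to-noise ratio limits under a fixed entropy constraint \cite{GST26}.

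Section \ref{sec:def} defines the problem. Section \ref{sec:main} gives its solution, Section \ref{sec:ineq} the extremal inequality behind the converse, and Section \ref{sec:pack} the geometric estimate behind that inequality. Section \ref{sec:con} concludes.

We write $H$, $h$, and $I$ for entropy, differential entropy, and mutual information, all in nats. The ball of radius $r$ about $x$ is $B(x,r)$, and $\delta_\Sigma$ is the counting measure of a set $\Sigma$. The density of $\mathcal N(0,tI_d)$ is $K_t$, and $\hat f(\xi):=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For a periodic function or measure, $\av{\cdot}$ is its integral or mass per unit volume; periods may form any full-rank lattice. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Definition and Existing Results}\label{sec:def}

The source emits i.i.d.\ letters $X\in\R^d$. The encoder sends $R$ nats per letter and shares $R_c$ nats of randomness per letter with the decoder. The decoder must output i.i.d.\ letters $Y$ with $W_2^2(p_X,p_Y)\le P$, where $W_2$ is the Wasserstein-2 distance. By \cite[Theorem 1]{XLCZ24}, which builds on \cite{SLY15,Wagner22}, the infimum of the achievable squared errors is
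\begin{align}
D(R,R_c,P)=\inf\ &\E|X-Y|^2\label{eq:D}\\
\text{subject to }\ &X\leftrightarrow U\leftrightarrow Y,\quad I(X;U)\le R,\quad I(U;Y)\le R+R_c,\quad W_2^2(p_X,p_Y)\le P.\nonumber
\end{align}
Its counterpart for a deterministic decoder and $P=\infty$ is \cite{SLY15,XLCYZ24}
\begin{align}
D_e(R,R_c):=\inf\{\E|X-Y|^2: I(X;Y)\le R,\ H(Y)\le R+R_c\}.\label{eq:De}
\end{align}
This is entropy-constrained quantization when $R_c=0$ and Shannon's distortion-rate function when $R_c=\infty$. We work directly with (\ref{eq:D}) and (\ref{eq:De}). The case $d>1$ includes a scalar source whose reconstruction must be i.i.d.\ in blocks of length $d$.

For $X\sim\mathcal N(0,\sigma^2)$ and fixed $P>0$, the bounds in \cite{XLCZ24,XLCYZ24} give
\begin{align}
1\le\liminf_{R\to\infty}\frac{D(R,R_c,P)}{\sigma^2e^{-2R}}\le\limsup_{R\to\infty}\frac{D(R,R_c,P)}{\sigma^2e^{-2R}}\le1+e^{-2R_c}.\label{eq:old}
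\end{align}
The right-hand side is the performance of Gaussian reconstruction. Scalar quantization gives the further upper bound $\pi e/6$ \cite{GP68}.

\begin{definition}
A source is \emph{regular} if it has an almost everywhere continuous density, $\E|X|^2<\infty$, and $h(X)$ is finite.
\end{definition}

\section{The High-Resolution Tradeoff}\label{sec:main}

From now on $d\in\{1,8,24\}$, and $\Lambda$ is the self-dual lattice in the following table. It has $N$ shortest nonzero vectors, of length $\rho$.
\begin{center}
\begin{tabular}{cccc}
$d$&$\Lambda$&$\rho^2$&$N$\\\hline
$1$&$\mathbb Z$&$1$&$2$\\
$8$&$E_8$&$2$&$240$\\
$24$&Leech&$4$&$196560$
\end{tabular}
\end{center}

For $t>0$ let $p_t:=K_t*\delta_\Lambda$. Then $K_t/p_t$ is a probability density. Denote its second moment by $\Delta_1(t)$ and its differential entropy by $h_1(t)$. For $s>0$ let $\Theta_s:=\sum_{v\in\Lambda}e^{-|v|^2/(2s)}$. Denote by $\Delta_2(s)$ and $h_2(s)$ the second moment and entropy of the discrete Gaussian $e^{-|v|^2/(2s)}/\Theta_s$ on $\Lambda$. Set $\Delta_2(0)=h_2(0)=0$ and $\Theta_0=1$. For $R_c>0$ define
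\begin{align}
G(R_c):=\inf\big\{(\Delta_1(t)+\Delta_2(s))e^{-2h_1(t)/d}:\ t>0,\ s\ge0,\ h_1(t)-h_2(s)\le R_c\big\},\label{eq:G}
\end{align}
and let $G_e(R_c)$ be the same infimum with $s=0$.

These quantities describe the following scheme at a small scale $\alpha$. Given $X=x$, let $U=\alpha v$ with probability $K_t(x/\alpha-v)/p_t(x/\alpha)$, $v\in\Lambda$. Obtain $Y$ by adding to $U$ an independent discrete Gaussian with parameter $s$, scaled by $\alpha$.

\begin{theorem}\label{thm:main}
For $d\in\{1,8,24\}$ there is $r_d<\infty$ such that, for every regular source on $\R^d$, every $R_c\in[r_d,\infty)$, and every $P\in(0,\infty]$,
\begin{align}
\lim_{R\to\infty}e^{2(R-h(X))/d}D(R,R_c,P)&=G(R_c),\\
\lim_{R\to\infty}e^{2(R-h(X))/d}D_e(R,R_c)&=G_e(R_c).
\end{align}
For these $R_c$, the infimum in (\ref{eq:G}) is attained at a solution of $h_1(t)-h_2(s)=R_c$ and $\Delta_1(t)+\Delta_2(s)=d(t+s)$.
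\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

In this normalization the Shannon lower bound equals $d/(2\pi e)$. The distance from it is governed by the shortest vectors of $\Lambda$.

\begin{corollary}\label{cor}
As $R_c\to\infty$, both $G(R_c)$ and $G_e(R_c)$ equal
\begin{align}
\frac d{2\pi e}\left(1+\Big(\frac Nd+o(1)\Big)\exp\Big(-\frac{2\pi\rho^2}{e}\,e^{2R_c/d}\Big)\right).
\end{align}
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:cor}.\end{IEEEproof}

Thus for $R_c\ge r_1$ the limit in (\ref{eq:old}) exists, and it equals $1+(2+o(1))\exp(-\frac{2\pi}{e}e^{2R_c})$ as $R_c\to\infty$. To come within a factor $1+\epsilon$ of Shannon's limit at high resolution, one needs
\[
\frac12\log\log\frac1\epsilon+\frac12\log\frac e{2\pi\rho^2}+o(1)
\]
nats of common randomness per dimension as $\epsilon\to0$. Gaussian reconstruction needs $\frac12\log\frac1\epsilon$. Allowing dependence within blocks of length $8$ or $24$ saves, in the limit, half a bit or one bit per dimension.

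\section{A Lattice Extremal Inequality}\label{sec:ineq}

Call a nonnegative periodic measure $q$ \emph{normalized} if $\av q=1$. A \emph{copy} of $\Lambda$ is its image under an isometry. Put
\begin{align}
\zeta:=e^{-4\pi^2\rho^2t},\qquad\mu_e(t):=\frac{\Delta_1(t)}{dt}-1.
\end{align}
The function $s\mapsto s-\Delta_2(s)/d$ is continuous and strictly increasing near $0$, and is asymptotic to $s$ there. When $t\mu_e(t)$ is small and positive, let $s(t)$ be the solution near $0$ of
\begin{align}
s-\Delta_2(s)/d=t\mu_e(t).\label{eq:st}
\end{align}

\begin{theorem}\label{thm:ineq}
There is $t_0$, depending only on $d$, such that for $t\ge t_0$ we have $ct\zeta\le\mu_e(t)\le Ct\zeta$ and the following hold.
\begin{enumerate}
\item Let $s=s(t)$, $\mu=s/t$, and $k(z)=e^{-|z|^2/(2s)}$. For all normalized $q,r$ with common periods,
\begin{align}
\big\langle\log K_t*\big((k*r)^\mu q\big)\big\rangle\le\av{\log p_t}+\mu\log\Theta_s.\label{eq:ineq1}
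\end{align}
\item Let $\mu=\mu_e(t)$. For every normalized $q=\sum_iq_i\delta_{y_i}$,
\begin{align}
\Big\langle\log\sum_iq_i^{1+\mu}K_t(\cdot-y_i)\Big\rangle\le\av{\log p_t}.\label{eq:ineq2}
\end{align}
\end{enumerate}
In both cases equality holds for $q=r=\delta_\Lambda$, and it forces $q$ to be the counting measure of a copy of $\Lambda$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:ineq}.\end{IEEEproof}

Here $q$ and $r$ stand for the distributions of $U$ and $Y$. Only their total masses are prescribed. The inequality itself selects discreteness, equal weights, the number of points, and their arrangement.

\section{Connection with Sphere Packing}\label{sec:pack}

For large $t$, the convolution $K_t*q$ is flat when $q$ has little spectrum at low frequencies. The exponent $\mu$, on the other hand, rewards heavy atoms. The conflict between these two demands is the sphere packing linear program with space and frequency exchanged. Let $\cL:=\{|v|:v\in\Lambda\}$.

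\begin{lemma}\label{lem:f}
There is a radial $C^2$ function $f\ge0$, rapidly decreasing along with its first two derivatives, whose transform $g:=\hat f$ is $O((1+|\xi|)^{-d-1})$, with the following properties.
\begin{enumerate}
\item $f(0)=g(0)=1$, $g\le0$ for $|\xi|\ge\rho$, $g=0$ on $\Lambda\setminus\{0\}$, and the radial derivative $g'(\rho)$ is negative.
\item $f=0$ on $\Lambda\setminus\{0\}$, and on each bounded set $f(z)\ge c\operatorname{dist}(|z|,\cL\setminus\{0\})^2$ for some $c>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}For $d=8,24$ this follows from \cite{Viazovska17,CKMRV17}. See Appendix \ref{app:f}.\end{IEEEproof}

Fix $C_0\ge16$ so large that $f_0(z):=\max\{1-C_0|z|^2,0\}$ satisfies $f-f_0\ge|z|^2$ on its support. Then $f_1:=f-f_0$ is nonnegative, and $f_1(z)\ge c\operatorname{dist}(|z|,\cL)^2$ on bounded sets. Fix also a radial Schwartz probability density $\varphi_0$ with $\hat\varphi_0$ supported in $|\xi|\le1/2$. For normalized $\nu$ put $n:=f_0*\nu$ and $\bar n:=\max\{n,e^{-2}\}$, and define
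\begin{align}
\ell(\nu)&:=\av{(\log\bar n)\nu},\\
\mathfrak d&:=\big(f_1*\nu+n-1-\log\bar n\big)\nu+(\varphi_0*\nu-1)^2dx,\qquad\cE(\nu):=\av{\mathfrak d}.\label{eq:defect}
\end{align}
Note that $n-1-\log\bar n\ge c\min\{(n-1)^2,|n-1|\}$. The quantity $-\ell$ is a smoothed entropy. The \emph{defect} $\cE$ penalizes wrong distances, wrong weights, and voids.

Let $\|\varphi\|:=\max_{|\beta|\le3}\sup_z(1+|z|)^{N_0}|\partial^\beta\varphi(z)|$, where $N_0$ is a sufficiently large constant depending on $d$. The next result says that, up to the defect, a smooth isometry-invariant functional depends on $\nu$ only through $\ell(\nu)$.

\begin{theorem}\label{thm:rigid}
Let $\nu$ be normalized, $\varphi$ a radial Schwartz function, and $\Psi\in C^2(\R)$ with $|\Psi''|\le1$. The constants $C$ below do not depend on $\nu,\varphi,\Psi$.
\begin{enumerate}
\item[(a)] Let $V(\nu)=\av{\Psi(\varphi*\nu)}$ and $j=2$, or $V(\nu)=\av{(\varphi*\nu)\nu}$ and $j=1$. There is a number $\gamma_V$, independent of $\nu$, with $|\gamma_V|\le C\|\varphi\|^j$ and
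\[|V(\nu)-V(\delta_\Lambda)-\gamma_V\ell(\nu)|\le C\|\varphi\|^j\cE(\nu).\]
\item[(b)] Fix a Schwartz function $\chi_0$ with $\hat\chi_0$ supported in $|\xi|<\rho$. For some number $m$,
\[\av{(\chi_0*\Psi'(\varphi*\nu)-m)^2}\le C\|\varphi\|^2\cE(\nu).\]
\item[(c)] If every unit cube has $\nu$-mass at most $M$, then $\psi:=\varphi*\nu-\sum_{v\in\Lambda}\varphi(v)$ satisfies
\[\av{(\psi^2+|\nabla\psi|^2)\nu}\le CM\|\varphi\|^2\cE(\nu).\]
\end{enumerate}
Moreover, $\cE(\nu)=0$ only if $\nu$ is the counting measure of a copy of $\Lambda$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:rigid}.\end{IEEEproof}

The dilates $\nu_a:=a\,\delta_{a^{1/d}\Lambda}$ have $\ell(\nu_a)=\log a$ and $\cE(\nu_a)=O((a-1)^2)$ near $a=1$. Consequently
\begin{align}
\gamma_V=\frac{\partial}{\partial a}V(\nu_a)\Big|_{a=1}.\label{eq:gamma}
\end{align}

\section{Conclusion}\label{sec:con}

We have evaluated the distortion-rate-perception function with i.i.d.\ reconstruction at high resolution in dimensions $1$, $8$, and $24$, for positive Wasserstein perception levels and all sufficiently large common randomness rates. In this regime the role of a Gaussian extremal inequality is played by an inequality whose extremizers are lattices.

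Our argument gives no numerical value for $r_d$. It does not determine the function at finite $R$, at small $R_c$, or under a finite Kullback-Leibler perception constraint. Extending Theorem \ref{thm:main} down to $R_c=0$ would establish the optimality of $E_8$ and the Leech lattice for entropy-constrained quantization at high resolution.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Achievability}
Take $(t,s)$ feasible in (\ref{eq:G}) and use the scheme of Section \ref{sec:main} with $\alpha\to0$. For continuous periodic $F$, the Riemann--Lebesgue lemma gives $\E F(X/\alpha)\to\av F$. Hence
\[
H(U|X)\to h_1(t),\qquad\alpha^{-2}\E|X-Y|^2\to\Delta_1(t)+\Delta_2(s),\qquad H(Y|U)=h_2(s).
\]
Let $W$ be independent and uniform on the Voronoi cell of $\Lambda$. Then $H(Y)+d\log\alpha=h(Y+\alpha W)$, and $Y+\alpha W\to X$ in mean square. Lower semicontinuity of divergence from a Gaussian gives $\limsup(H(Y)+d\log\alpha)\le h(X)$. The same holds for $U$.

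Choose $d\log\alpha=h(X)-h_1(t)-R+\eta$ with $\eta>0$. For large $R$ both rate constraints hold, and $W_2^2(p_X,p_Y)\le\E|X-Y|^2\le P$. Letting $\eta\to0$ proves the upper bound $G(R_c)$. Taking $s=0$ proves the upper bound $G_e(R_c)$.

\subsection{Converse}
Directly from the definitions,
\begin{align}
h_1(t)=\frac d2\log(2\pi t)+\frac{\Delta_1(t)}{2t}+\av{\log p_t},\qquad h_2(s)=\frac{\Delta_2(s)}{2s}+\log\Theta_s.\label{eq:h12}
\end{align}
For $t\ge t_0$, take $(s,\mu)=(s(t),s(t)/t)$ in the case of $D$. In the case of $D_e$, take $(s,\mu)=(0,\mu_e(t))$ and consider only $U=Y$ discrete. In either case $h_1(t)-h_2(s)$ is continuous in $t$ and tends to infinity. So for every sufficiently large $R_c$ we can fix $t\ge t_0$ with $h_1(t)-h_2(s)=R_c$. Define
\begin{align*}
L(X,U,Y)&:=\frac{\E|X-Y|^2}{2t}+I(X;U)+\mu I(U;Y)-(1+\mu)h(X),\\
L^*&:=\frac{\Delta_1(t)+\Delta_2(s)}{2t}-h_1(t)-\mu h_2(s)=-\frac d2\log(2\pi t)-\av{\log p_t}-\mu\log\Theta_s.
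\end{align*}

We first show that $L\ge L^*$ when $X$ is uniform on a cube $Q$. In the case of $D$, let $\tilde U:=\E[X|U]$, so that $\E|X-Y|^2=\E|X-\tilde U|^2+\E|\tilde U-Y|^2$. Data processing and the Gibbs variational inequality give
\[
I(U;Y)+\frac{\E|\tilde U-Y|^2}{2s}\ge-\E\log(k*p_Y)(\tilde U).
\]
A second application, now to $I(X;\tilde U)$, yields
\[
L\ge-\frac d2\log(2\pi t)-(1+\mu)\log|Q|-\E\log\int K_t(X-u)\,(k*p_Y)(u)^\mu\,p_{\tilde U}(du).
\]
Let $q$ and $r$ be the sums of the translates of $|Q|p_{\tilde U}$ and $|Q|p_Y$ over the tiling by $Q$. They are normalized, and the last integral is at most $|Q|^{-1-\mu}K_t*((k*r)^\mu q)(X)$. Thus (\ref{eq:ineq1}) gives $L\ge L^*$. In the case of $D_e$, use $H(Y)=-\E\log p_Y(\{Y\})$ and (\ref{eq:ineq2}) in the same way.

Now let $X$ be regular, and take feasible systems with $R\to\infty$. By achievability we may assume $\E|X-Y|^2\to0$. Given $\eta>0$, approximation of the density from below writes $p_X$ as a finite mixture of uniform distributions on cubes and one remainder of weight at most $\eta$. Let $\iota$ be the mixture index, with $\iota\leftrightarrow X\leftrightarrow U\leftrightarrow Y$. For $\lambda>0$, let $L_\iota$ be the value of $L(\lambda X,U,\lambda Y)$ computed conditionally on $\iota$. The chain rule gives
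\[
L(\lambda X,U,\lambda Y)=\E L_\iota+I(\iota;U)+\mu I(\iota;Y)-(1+\mu)I(\iota;X).
\]
We have $I(\iota;U)\ge I(\iota;Y)\ge I(\iota;X)-o(1)$ by lower semicontinuity. On the cubes $L_\iota\ge L^*$. On the remainder, both mutual informations are at least $I(X;Y)$, so the Shannon lower bound gives
\[
L_\iota\ge\inf_{x>0}\Big(\frac x{2t}-\frac{(1+\mu)d}2\log\frac{2\pi ex}d\Big)>-\infty.
\]
Since $\eta$ is arbitrary, $L(\lambda X,U,\lambda Y)\ge L^*-o(1)$ uniformly in $\lambda$.

Choose $d\log\lambda=R+h_1(t)-h(X)$. The rate constraints give
\[L(\lambda X,U,\lambda Y)\le\frac{\lambda^2\E|X-Y|^2}{2t}-h_1(t)-\mu h_2(s).\]
Therefore
\[
\liminf_{R\to\infty}e^{2(R-h(X))/d}\,\E|X-Y|^2\ge(\Delta_1(t)+\Delta_2(s))e^{-2h_1(t)/d}.
\]
Together with achievability, this proves both limits and shows that our $(t,s)$ attains the relevant infimum. Finally, (\ref{eq:st}) is the equation $\Delta_1(t)+\Delta_2(s)=d(t+s)$.

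\section{Proof of Corollary \ref{cor}}\label{app:cor}

Use the optimal $(t,s)$ from Appendix \ref{app:main}. Poisson summation gives $p_t(x)=\sum_{\xi\in\Lambda}e^{-2\pi^2t|\xi|^2+2\pi i\xi\cdot x}$, so $-\av{\log p_t}=(N/2+o(1))\zeta$. Since $s=O(t^2\zeta)$, both $\Delta_2(s)$ and $h_2(s)$ are $o(\zeta)$. By (\ref{eq:h12}) and $\Delta_1(t)=dt(1+\mu_e)$,
\[
\Delta_1(t)e^{-2h_1(t)/d}=\frac d{2\pi e}(1+\mu_e)e^{-\mu_e-2\av{\log p_t}/d}=\frac d{2\pi e}\Big(1+\Big(\frac Nd+o(1)\Big)\zeta\Big).
\]
Also $R_c=\frac d2\log(2\pi et)+O(t\zeta)$. Hence $4\pi^2\rho^2t=\frac{2\pi\rho^2}ee^{2R_c/d}+o(1)$, which proves the claim.

\section{Proof of Theorem \ref{thm:ineq}}\label{app:ineq}

Throughout, $t$ is large, $K=K_t$, and $\Phi(z):=z-1-\log z$. Call a normalized measure \emph{tame} if every unit cube has mass at most $t^{6d}$.

For $0<s\le1/t$, split $e^{-|z|^2/(2s)}=k_0(z)+k_1(z)$. Here $k_0$ is obtained by multiplying by a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $|z|^2\le1/(8C_0)$. We treat $k=k_0+k_1$ and $k=k_0$ together, setting $k_1=0$ in the second case. Define
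\[
A(\nu):=-\av{\log K*\nu}=\av{\Phi(K*\nu)},\qquad J(\nu,r):=-\av{\log(k*r)\,\nu}.
\]
We reduce to tame measures, and then bound the encoder term $A$ and the decoder term $J$.

\begin{lemma}\label{lem:tame}
Let $\mu=s/t$ and $F(q,r):=-\av{\log K*((k*r)^\mu q)}$. Fix a period lattice whose nonzero vectors are longer than $2\sqrt d$. Then $F$ has a minimizer over normalized pairs with these periods. For every minimizer, $r$ and $\nu:=(k*r)^\mu q/\av{(k*r)^\mu q}$ are tame, and
\[F(q,r)\ge A(\nu)+\mu J(\nu,r),\]
with equality only if $q=\nu$.
\end{lemma}
\begin{IEEEproof}
A minimizer exists by weak compactness and continuity on the torus. Write $Z=k*r$ and $p=K*(Z^\mu q)$. By homogeneity, $(q,r)$ also minimizes $F+\av q+\mu\av r$ over unnormalized pairs. Multiply $q$ or $r$ by $1+\epsilon\psi$, for bounded periodic $\psi$, and differentiate. This shows that $q$ and $r$ are the $u$- and $y$-marginals of
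\begin{align}
p(x)^{-1}K(x-u)Z(u)^{\mu-1}k(u-y)\,dx\,q(du)\,r(dy),\label{eq:gibbs}
\end{align}
taken on $\{Z>0\}$.

Let $M\ge1$ be the supremum of the masses of $q$ and $r$ on unit cubes. Then $Z\le CM$ and $p\le CM^2$. Add a unit atom at $x_0$, periodically, to both $q$ and $r$. This increases $p$ by at least $K(\cdot-x_0)$. By minimality, the integral of $\log(1+K(\cdot-x_0)/p)$ over the unit cube centered at $x_0$ is at most $1+\mu$. So $p(x')\ge ct^{-d/2}$ for some $x'$ in that cube. Since
\[K(x'-u)^2\le CK(x_0-u)K(2x'-x_0-u),\]
Cauchy--Schwarz gives $p(x_0)\ge ct^{-d}M^{-2}$. This holds for every $x_0$.

For a unit cube $Q$ we have
\[Z^{\mu-1}\,k*(r|_Q)\le(k*(r|_Q))^\mu\le Me^{-\operatorname{dist}(\cdot,Q)^2/(2t)}.\]
Hence, given $x$ in (\ref{eq:gibbs}), each of the events $u\in Q$ and $y\in Q$ has probability at most
\[\min\{1,Ct^dM^4e^{-\operatorname{dist}(x,Q)^2/(8t)}\}.\]
Integration over $x$ yields $M\le C(t\log(tM))^{d/2}$, and so $M\le t^d$. As $\av{Z^\mu q}=\av p\ge ct^{-d}M^{-2}$, both $\nu$ and $r$ are tame.

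Finally, Jensen's inequality gives $1=\av p\av{Z^{-\mu}\nu}\ge\av p e^{\mu J}$. Thus $F=A-\log\av p\ge A+\mu J$. Equality forces $Z$ to be constant $\nu$-almost everywhere, and then $q=\nu$.
\end{IEEEproof}

\begin{lemma}\label{lem:A}
We have $ct\zeta\le\mu_e(t)\le Ct\zeta$, and every tame $\nu$ satisfies
\[A(\nu)\ge A(\delta_\Lambda)+\mu_e(t)\ell(\nu)+ct\zeta\,\cE(\nu).\]
\end{lemma}
\begin{IEEEproof}
Let $\hat\nu(\xi)$ be the Fourier coefficients of $\nu$, so that $\hat\nu(0)=1$, and write $[w]:=\sum_{\xi\ne0}w(\xi)|\hat\nu(\xi)|^2$. Since $[g]=\av{(f*\nu)\nu}-1$, definition (\ref{eq:defect}) gives
\begin{align}
[g]=\ell+\cE-[\hat\varphi_0^2],\qquad0\le[\hat\varphi_0^2]\le\cE.\label{eq:LP}
\end{align}

\emph{Separating the quadratic part.} Fix a small $\eta>0$. Let $\chi$ be smooth and radial, with values in $[0,1]$, equal to $0$ for $|\xi|\le\rho-2\eta$ and to $1$ for $|\xi|\ge\rho-\eta$. Define $\hat\varphi=\chi\hat K$, $u_1=\varphi*\nu$, and $u_0=K*\nu-1-u_1$. For small $\eta$, tameness gives $\|\varphi\|\le\zeta^{2/5}$ and $\sup|u_1|\le\zeta^{2/5}$.

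Choose $\Psi\in C^2(\R)$ equal to $\Phi(1+u)-u^2/2$ on $|u|\le\zeta^{2/5}$, with $|\Psi''|\le C\zeta^{2/5}$ everywhere. Put $\beta=t^{-13d}$. Since $\Phi''(z)=z^{-2}$ and $K*\nu\le Ct^{6d}$,
\[
A(\nu)\ge\big\langle u_1^2/2+\Psi(u_1)+u_1u_0+\Psi'(u_1)u_0+\beta u_0^2\big\rangle.
\]
By Parseval's identity, $\av{u_1u_0}\ge0$. Apply Theorem \ref{thm:rigid}(b) with a radial $\chi_0$ such that $\hat\chi_0=1$ on $|\xi|\le\rho-\eta$. Since $u_0$ has mean zero and spectrum in this ball,
\[
|\av{\Psi'(u_1)u_0}|\le C\zeta^{4/5}\cE^{1/2}\av{u_0^2}^{1/2}\le\tfrac12\beta\av{u_0^2}+\zeta\cE.
\]
With $x=x(\xi):=4\pi^2t(|\xi|^2-\rho^2)$ and $W:=e^{-x}(\chi^2+\beta(1-\chi)^2)$, we obtain
\begin{align}
A(\nu)\ge\tfrac12\zeta[W]+\av{\Psi(u_1)}-\zeta\cE.\label{eq:Alow}
\end{align}
This is an equality for $\nu=\delta_\Lambda$, where $u_0=0$.

\emph{Minorizing the multiplier.} Take smooth radial $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ at $|\xi|=\rho$ and be supported in $||\xi|-\rho|<\eta$. Let $\chi_2$ equal $0$ for $|\xi|\le\rho+\eta$ and $1$ for $|\xi|\ge\rho+2\eta$. Put $w=\chi_1+\chi_2e^{-x}$ and $\kappa=8\pi^2t\rho/|g'(\rho)|$. We claim that
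\begin{align}
W\ge\kappa g+w+t\hat\varphi_0^2,\quad\text{with equality on }\Lambda\setminus\{0\}.\label{eq:mult}
\end{align}
There are three ranges to check.
\begin{itemize}
\item For $|\xi|\le\rho-\eta$, the left side is at least $\beta e^{ct}/4$ and the right side is $O(t)$.
\item For $|\xi|\ge\rho+\eta$, use $g\le0$ and $\chi_2\le1$.
\item In between, Taylor's theorem gives $|\kappa g+x|\le Ct(|\xi|-\rho)^2\le C\min\{x^2/t,\eta|x|\}$, with $C$ independent of $\eta$. On the other hand, $e^{-x}-1+x\ge c\min\{x^2,|x|\}$. The claim follows for small $\eta$ and large $t$.
\end{itemize}
Equality on $\Lambda\setminus\{0\}$ holds once $\rho+2\eta$ is less than the next element of $\cL$ after $\rho$.

The inverse transform of $w$ has norm $\|\cdot\|$ bounded uniformly in $t$. Thus Theorem \ref{thm:rigid}(a) applies to $[w]$ with error $C\cE$, and to $\av{\Psi(u_1)}$ with error $C\zeta^{6/5}\cE$. Combining this with (\ref{eq:LP})--(\ref{eq:mult}) gives
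\[
A(\nu)\ge A(\delta_\Lambda)+\gamma\ell+\big(\tfrac12\min\{\kappa,t\}-C\big)\zeta\cE,
\]
where $\gamma=\kappa\zeta/2+O(\zeta)$ does not depend on $\nu$.

Testing with $\nu_a$ on both sides of $a=1$ shows that $\gamma=\partial_aA(\nu_a)|_{a=1}$. Now $A(\nu_a)=-\av{\log p_{ta^{-2/d}}}$ and $\partial_t\av{\log p_t}=(\Delta_1(t)-dt)/(2t^2)$. Hence $\gamma=\mu_e(t)$.
\end{IEEEproof}

\begin{lemma}\label{lem:J}
Let $\theta:=\sum_{v\in\Lambda}k_1(v)$ and $\theta':=\partial_a\sum_{v\in\Lambda}k_1(a^{1/d}v)|_{a=1}$. For tame $\nu,r$ with common periods,
\[J(\nu,r)\ge-\log(1+\theta)-\Big(1+\frac{\theta'}{1+\theta}\Big)\ell(\nu)-\frac{\cE(\nu)}t.\]
\end{lemma}
\begin{IEEEproof}
Write $\tau$ for bounds that are uniformly $O(t^{-j})$ for every $j$. Such bounds absorb the powers of $t$ that come from tameness. Since $s\le1/t$, we have $\|k_1\|\le\tau$.

Let $b(z):=\max\{1-4C_0|z|^2,0\}$. For $x,x'\in[0,1]$ we have $(1-x)(1-x')\le1-(x+x')/2$, which implies $f_0(u-u')\ge b(u-y)b(u'-y)$. So $\bar n(u)\ge b(u-y)(b*\nu)(y)$. Also $(1+|z|^2)k_0(z)\le b(z)^2$ for small $s$. Therefore, for every $y$,
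\begin{align}
\int(1+|u-y|^2)\frac{k_0(u-y)}{\bar n(u)}\,\nu(du)\le1.\label{eq:sub}
\end{align}
Put
\[Z_j:=k_j*r,\qquad\Gamma:=k_0*(\nu/\bar n),\qquad\Pi(du,dy):=k_0(u-y)\nu(du)r(dy)/\bar n(u),\]
\[S:=\av{(1-\Gamma)r},\qquad T:=\av{(Z_0/\bar n-1)^2\nu},\qquad\Xi:=\cE+S+T.\]
By (\ref{eq:sub}), $0\le\Gamma\le1$, and the $\Pi$-integral of $|u-y|^2$ per unit volume is at most $S$. In terms of the marginals of $\Pi$,
\begin{align}
r-\nu=(1-\Gamma)r+(\Pi_y-\Pi_u)+(Z_0/\bar n-1)\nu.\label{eq:rnu}
\end{align}
Convolving (\ref{eq:rnu}) with $k_1$ and applying Cauchy--Schwarz to each term gives $\av{|k_1*(r-\nu)|^2\nu}\le\tau\Xi$.

Next let $\psi:=k_1*\nu-\theta$. This function and its first two derivatives are bounded by $\tau$, and Theorem \ref{thm:rigid}(c) gives $\av{(\psi^2+|\nabla\psi|^2)\nu}\le\tau\cE$. Integrate $\psi$ against (\ref{eq:rnu}), using Taylor's theorem for the middle term:
\[
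|\av{\psi(r-\nu)}|\le\tau S+t^C\av{|\nabla\psi|^2\nu}^{1/2}S^{1/2}+\av{\psi^2\nu}^{1/2}T^{1/2}\le\tau\Xi.
\]
Since $\av{Z_1\nu}=\av{(k_1*\nu)r}$, these estimates, Theorem \ref{thm:rigid}(a), and (\ref{eq:gamma}) give
\[
\av{(Z_1-\theta)^2\nu}\le\tau\Xi,\qquad\av{Z_1\nu}=\theta+(\theta+\theta')\ell+O(\tau\Xi).
\]
Both $(1/\bar n-1)^2$ and $|1/\bar n-1+\log\bar n|$ are at most $C(n-1-\log\bar n)$. Writing $Z_1/\bar n=Z_1+\theta(1/\bar n-1)+(Z_1-\theta)(1/\bar n-1)$, we conclude that
\begin{align}
\av{(Z_1/\bar n)\nu}=\theta+\theta'\ell+O(\tau\Xi),\qquad\av{(Z_1/\bar n-\theta)^2\nu}\le\tau\Xi.\label{eq:Z1}
\end{align}

Finally let $z:=(Z_0+Z_1)/((1+\theta)\bar n)$. As $\av{(Z_0/\bar n)\nu}=1-S$, we have the identity
\[
J=-\log(1+\theta)-\ell+\frac{S+\theta-\av{(Z_1/\bar n)\nu}}{1+\theta}+\av{\Phi(z)\nu}.
\]
Since $z\le t^C$, we have $\Phi(z)\ge t^{-C}(z-1)^2$. The second part of (\ref{eq:Z1}) then gives $\av{\Phi(z)\nu}\ge t^{-C}T-\tau\Xi$. Substitute the first part of (\ref{eq:Z1}) and absorb $\tau(S+T)$ into the positive terms.
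\end{IEEEproof}

We can now prove Theorem \ref{thm:ineq}. For 1), take $k=k_0+k_1$ and $s=s(t)$. Then $1+\theta=\Theta_s$ and $\theta'/(1+\theta)=-\Delta_2(s)/(ds)$. For 2), take $k=k_0$ and $s=t\mu_e$, so that $\theta=\theta'=0$. In both cases
\[\mu\Big(1+\frac{\theta'}{1+\theta}\Big)=\mu_e,\qquad\mu=O(t\zeta).\]
Passing to a sublattice of periods, we may apply Lemma \ref{lem:tame}. At a minimizer, the terms in $\ell$ from Lemmas \ref{lem:A} and \ref{lem:J} cancel, leaving
\[
F(q,r)\ge-\av{\log p_t}-\mu\log(1+\theta)+(ct\zeta-\mu/t)\,\cE(\nu).
\]
The last coefficient is positive. This proves (\ref{eq:ineq1}). It also proves (\ref{eq:ineq2}), on taking $r=q$ and noting that $(k_0*q)(y_i)\ge q_i$. A pair attaining equality is a minimizer with $q=\nu$ and $\cE(\nu)=0$, so the last assertion of Theorem \ref{thm:rigid} applies.

\section{Proof of Lemma \ref{lem:f}}\label{app:f}

For $d=8,24$, the papers \cite{Viazovska17,CKMRV17} construct a radial Schwartz function $g$ with $g\le0$ for $|\xi|\ge\rho$, $f=\hat g\ge0$, and $f(0)=g(0)=1$. Their proofs (\cite[Section 5]{Viazovska17}, \cite[Section 4]{CKMRV17}) give, at radius $r$,
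\[f(r)=\sin^2(\pi r^2/2)\int_0^\infty B(u)e^{-\pi r^2u}du,\]
with $B\ge0$ continuous and not identically zero. This holds for $r>0$ when $d=8$ and for $r>\sqrt2$ when $d=24$. For $d=24$ and $0<r<\sqrt2$, the same section of \cite{CKMRV17} gives
\[f(r)\ge\sin^2(\pi r^2/2)\,\frac{(10-3\pi)(2-r^2)+3}{117\pi^2(r^2-2)^2}\,e^{-\pi(r^2-2)}.\]
This is positive and tends to $1/156$ as $r\to\sqrt2$. Property 2) follows, because $\cL\setminus\{0\}=\{\sqrt{2j}:j\in\mathbb Z,\ 2j\ge\rho^2\}$.

Poisson summation gives $\sum_{v\in\Lambda}f(av)=a^{-d}\sum_{v\in\Lambda}g(v/a)$. At $a=1$ it shows that $g$ vanishes on $\Lambda\setminus\{0\}$. The zeros beyond $\rho$ are then local maxima, so differentiating at $a=1$ gives $g'(\rho)=-d/(N\rho)$.

For $d=1$, let $f_*(x)=1-|x|+\sin(2\pi|x|)/(2\pi)$ on $[-1,1]$ and $f_*=0$ elsewhere. This function is $C^2$ and is positive on $(-1,1)$. Take a smooth even $b\ge0$, supported in $[-\frac34,\frac34]$ and equal to $x^2$ on $[-\frac12,\frac12]$. Set
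\[f(x)=f_*(x)+\eta\sum_{j\ge1}2^{-j}\big(b(x+j)-2b(x)+b(x-j)\big).\]
Property 2) holds for small $\eta>0$. Moreover,
\[g(\xi)=\frac{\sin^2\pi\xi}{\pi^2\xi^2(1-\xi^2)}-4\eta\,\hat b(\xi)\sum_{j\ge1}2^{-j}\sin^2(\pi j\xi).\]
Since $\sin^2(\pi j\xi)\le j^2\sin^2\pi\xi$ and $\hat b$ decreases rapidly, property 1) also holds for small $\eta$, with $g'(1)=-1/2$.

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

By scaling, assume $\|\varphi\|=1$. Since $\av{\varphi*\nu}$ does not depend on $\nu$, assume also $\Psi(0)=\Psi'(0)=0$. We take the periods of $\nu$ long and make all choices periodically. Exponents denoted by $C$ do not depend on $N_0$, which is chosen last.

Define the local defect $\ep(x):=\int(1+|x-y|)^{-d-1}\mathfrak d(dy)$. It satisfies
\begin{align}
\av\ep\le C\cE,\qquad\ep(x')\le(1+|x-x'|)^{d+1}\ep(x),\qquad\nu(B(x,1))^2\le C(1+\ep(x)).\label{eq:eps}
\end{align}
For the last bound, note that $n\ge\nu(B)/2$ on any ball $B$ of sufficiently small fixed radius.

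\subsection{Measures without defect}
Suppose that a sequence of measures $\nu_j$ has $\ep_j(0)\to0$. By (\ref{eq:eps}) their masses grow at most polynomially, uniformly in $j$. A subsequence therefore converges vaguely to some $\nu$, and its convolutions with $f_0$ and $\varphi_0$ converge locally uniformly. Passing to the limit in (\ref{eq:defect}) shows that all distances in $\Sigma:=\operatorname{supp}\nu$ lie in $\cL$, that each atom has mass one, and that $\varphi_0*\nu=1$.

We identify $\Sigma$ by the integrality argument of \cite[Section 8]{CE03}. Translate so that $0\in\Sigma$. The set $\Sigma$ spans $\R^d$, because $\varphi_0*\nu=1$. By polarization it generates an integral lattice $\Sigma'$, which is even if $d=8,24$. Such a lattice has covolume at least one. Since $\varphi_0*\delta_{\Sigma'}\ge1$, the covolume is exactly one. Poisson summation then gives $\varphi_0*\delta_{\Sigma'}=1$, so $\Sigma=\Sigma'$. Now $E_8$ is the only even unimodular lattice of rank $8$, and the Leech lattice is the only one of rank $24$ without vectors of length $\sqrt2$ \cite{CS99}. Hence $\Sigma$ is a copy of $\Lambda$. In particular, the last assertion of the theorem holds.

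\subsection{Local charts}
Fix a basis $b_1,\ldots,b_d$ of $\Lambda$. Fix a smooth radial compactly supported $\sigma\ge0$ that is positive up to one plus the covering radius of $\Lambda$. Choose $R_0$ large compared with the basis and the support of $\sigma$, and then choose $\delta>0$ small.

By the preceding compactness argument, there is $\eta_0>0$ with the following property. If $\ep(x)\le\eta_0$, in which case we call $x$ \emph{good}, then some copy $\Lambda'$ satisfies:
\begin{itemize}
\item $|\nu(B(v,\delta))-1|\le\delta$ for $v\in\Lambda'\cap B(x,2R_0)$;
\item the points of $B(x,2R_0)$ at distance at least $\delta$ from $\Lambda'$ have total mass at most $\delta$.
\end{itemize}

Choose a maximal $\frac12$-separated set of points $z_i$ with $\nu(B(z_i,2\delta))\ge\frac12$. The \emph{cluster} $\mathcal C_i:=B(z_i,8\delta)$ has mass $m_i$ and centroid $y_i$, which we call a \emph{site}. Mass outside all clusters is \emph{dust}. Near a good $x$, sites correspond bijectively to points $v_i\in\Lambda'$, with $B(v_i,5\delta)\subset\mathcal C_i\subset B(v_i,11\delta)$. We claim that, in $B(x,R_0)$, each of
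\begin{align}
\text{the dust mass},\quad\int_{\mathcal C_i}|y-y_i|^2\nu(dy),\quad(m_i-1)^2,\quad(|y_i-y_j|-|v_i-v_j|)^2\label{eq:four}
\end{align}
is at most $C\ep(x)$.

A dust point within distance $\frac12$ of $\Lambda'$ has $f_1*\nu\ge c$, and any other dust point has $n\le\delta$. This proves the first bound. The second follows from $f_1(z)\ge|z|^2$ near $0$. For the third, on $\mathcal C_i$ the function $n(y)$ differs from $m_i$ by at most $C_0\int_{\mathcal C_i}|y-y'|^2\nu(dy')$ plus the nearby dust mass, while $\mathfrak d$ controls $(n-1)^2$. For the fourth, $|v_i-v_j|$ is the element of $\cL$ nearest to $|y-y'|$ on $\mathcal C_i\times\mathcal C_j$, so the quadratic lower bound on $f_1$ and the second bound apply.

Take one site as origin. By (\ref{eq:four}), the Gram matrix of the sites is within $C\sqrt{\ep(x)}$ of that of the $v_i$. An isometry therefore aligns a basis to this accuracy, and the other points are determined by their inner products with the basis. We obtain a copy $\Lambda_x$ whose points match the sites in $B(x,R_0)$ to within $C\sqrt{\ep(x)}$.

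Suppose that $x,x'$ are good and $|x-x'|\le1$. A basis of $\Lambda_x$ near $x$ is then matched with vectors of $\Lambda_{x'}$ having nearly the same Gram matrix. Both matrices are integral, so they are equal if $\eta_0$ is small. Hence an isometry taking $\Lambda_x$ onto $\Lambda_{x'}$ moves each $z$ by at most $C(1+|z-x|)\sqrt{\ep(x)}$.

Compose these isometries along line segments and use (\ref{eq:eps}). This gives small constants $c_1,\beta>0$ such that, with $\lambda(x):=c_1\ep(x)^{-\beta}$, the following holds whenever $\lambda(x)\ge R_0$. All points of $B(x,3\lambda(x))$ are good, and in $B(x,2\lambda(x))$ the sites match the points $v\in\Lambda_x$, with
\begin{align}
|y_v-v|+|m_v-1|\le C(1+|v-x|)^C\sqrt{\ep(x)}\le\tfrac1{10}.\label{eq:chart}
\end{align}
We call such $x$ \emph{deep}. At all other points $\ep\ge c$.

\subsection{Proof of (b) and (c)}
Let $x$ be deep, and let $\psi$ and its first two derivatives be bounded by $(1+|\cdot-x|)^{-N_0}$. Taylor expansion about the centroids, together with (\ref{eq:eps})--(\ref{eq:chart}), gives
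\begin{align}
\int\psi\,d\nu=\sum_{v\in\Lambda_x}\psi(v)+\sum_{\substack{v\in\Lambda_x\\|v-x|\le\lambda(x)}}\big((m_v-1)\psi(v)+(y_v-v)\cdot\nabla\psi(v)\big)+O(\ep(x)).\label{eq:expand}
\end{align}
Here the region beyond $\lambda(x)$ contributes $O(\lambda(x)^{C-N_0})$, which is $O(\ep(x))$. In particular,
\[|\varphi*\nu(x')-\varphi*\delta_{\Lambda_x}(x')|\le C(1+|x'-x|)^{N_0}\sqrt{\ep(x)},\]
and likewise for $\nabla\varphi$. By (\ref{eq:eps}), this also holds when $x$ is not deep, for any copy $\Lambda_x$.

Consequently $\chi_0*\Psi'(\varphi*\nu)(x)$ is within $C\sqrt{\ep(x)}$ of $\chi_0*\Psi'(\varphi*\delta_{\Lambda_x})(x)$. A $\Lambda_x$-periodic function has no nonzero frequency shorter than $\rho$, so the latter is a constant independent of $x$. This proves (b).

At lattice points, $\varphi*\delta_{\Lambda_x}$ equals $\sum_v\varphi(v)$ and has zero gradient. So on the cluster of a deep site, the integrand in (c) is $O(\ep(y_i)+|y-y_i|^2)$. Elsewhere it is $O(1+\ep)$, and the mass is either dust near deep points or lies where $\ep\ge c$. This proves (c).

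\subsection{Linearization at a site}
We turn to (a). Let $\vartheta_i:=\sigma(\cdot-y_i)/\sum_j\sigma(\cdot-y_j)$, with $0/0=0$. According to the choice of $V$, put
\[V_i:=\int\vartheta_i\,\Psi(\varphi*\nu)\,dx\qquad\text{or}\qquad V_i:=\int_{\mathcal C_i}\varphi*\nu\,d\nu.\]
By (\ref{eq:eps}) and (\ref{eq:four}), $V(\nu)$ equals the sum of $V_i$ over deep sites, per unit volume, up to $O(\cE)$. The corresponding sum of $\ep(y_i)$ is $O(\cE)$, because sites are separated.

A \emph{framed site} $\omega=(i,F)$ is a deep site together with an isometry $F$ that takes $\Lambda$ onto $\Lambda_{y_i}$ and takes $0$ to the point matched with $y_i$. Each deep site has $|\operatorname{Aut}\Lambda|$ frames. For $v\in\Lambda$ with $|v|\le\lambda(y_i)$, put $u_v:=F^{-1}y_{Fv}-v$ and $x_v:=m_{Fv}-1$. For other $v$, set both to zero. Define
\[\mathsf D_{vw}:=|v+u_v-w-u_w|^2-|v-w|^2.\]
Below, $O_{v,w}(\cdot)$ allows a factor $(1+|v|+|w|)^C$.

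By (\ref{eq:expand}) and the smooth dependence of $\vartheta_i$ on nearby sites,
\[V_i=V(\delta_\Lambda)+\sum_v(a_vx_v+c_v\cdot u_v)+O(\ep(y_i)).\]
The coefficients are the derivatives of $V_i$ at the perfect lattice. They do not depend on $\omega$ or $\nu$, and they are $O((1+|v|)^{-N_0})$.

Since $V_i$ is invariant under rigid motions, $\sum_vc_v\cdot u_v$ is unchanged when an infinitesimal rigid motion is subtracted from $u$. Use this to make $u_0=0$ and $u_{b_j}=Sb_j$ for a symmetric matrix $S$. The quantities $e_{vw}:=(v-w)\cdot(u_v-u_w)$ are also unchanged, and now
\[v\cdot u_w+w\cdot u_v=e_{v0}+e_{w0}-e_{vw}.\]
Taking $w$ in the basis expresses first $S$, and then every $u_v$, linearly in the $e_{vw}$, with coefficients $O(1+|v|)$. Also $\mathsf D_{vw}=2e_{vw}+O_{v,w}(\ep(y_i))$. Therefore
\begin{align}
V_i=V(\delta_\Lambda)+\sum_va_vx_v+\sum_v\ \sum_{w\in\{0,b_1,\ldots,b_d\}}c_{vw}\mathsf D_{vw}+O(\ep(y_i)),\label{eq:lin}
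\end{align}
with fixed coefficients $c_{vw}=O((1+|v|)^{-N_0})$.

\subsection{Averaging over framed sites}
Write $\fr{\cdot}$ for the sum over framed sites per unit volume, divided by $|\operatorname{Aut}\Lambda|$. Fix $v,w\in\Lambda$, and suppose that $\ep(y_i)\le c(1+|v|+|w|)^{-C}$ for suitable $c,C$. The compatibility of charts then gives a unique framed site $\omega+w$ whose sites labeled $0,b_1,\ldots,b_d$ are those labeled $w,w+b_1,\ldots,w+b_d$ in $\omega$. Its site labeled $v-w$ is the site labeled $v$ in $\omega$. The shift by $-w$ is the inverse of this map.

By Markov's inequality, the framed sites that violate the displayed smallness condition on $\ep(y_i)$ have density $O_{v,w}(\cE)$. Since $x_v$ and $u_v$ are bounded, it follows that
\begin{align}
\fr{x_v}=\fr{x_0}+O_v(\cE),\qquad\fr{\mathsf D_{vw}}=Q(v-w)+O_{v,w}(\cE),\qquad Q(v):=\fr{\mathsf D_{v0}}.\label{eq:shift}
\end{align}
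Because we sum over all frames, $Q$ is invariant under $\operatorname{Aut}\Lambda$. In particular it is even.

Euler's quadrilateral identity reads
\[
\mathsf D_{0v}+\mathsf D_{v,v+w}+\mathsf D_{v+w,w}+\mathsf D_{w0}-\mathsf D_{0,v+w}-\mathsf D_{vw}=|u_0-u_v+u_{v+w}-u_w|^2.
\]
Averaging it and using (\ref{eq:chart}) and (\ref{eq:shift}), we get
\[Q(v+w)+Q(v-w)-2Q(v)-2Q(w)=O_{v,w}(\cE).\]
Apply this to the pairs $(v+v',w)$, $(v-w,v')$, $(v,v'+w)$, and $(v,w)$. It follows that $Q(v+w)-Q(v)-Q(w)$ is additive in each argument, up to $\cE$ times a polynomial in the lengths. Adding basis vectors one at a time, and then setting $w=v$, shows that $Q$ is a quadratic form up to $O_v(\cE)$. Now average over $\operatorname{Aut}\Lambda$, which acts irreducibly on $\R^d$ \cite{CS99}. This gives a number $\alpha=\alpha(\nu)$ with
\[Q(v)=\alpha|v|^2+O_v(\cE).\]
By (\ref{eq:lin}) and (\ref{eq:shift}),
\begin{align}
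V(\nu)=V(\delta_\Lambda)\fr1+\Big(\sum_va_v\Big)\fr{x_0}+\Big(\sum_{v,w}c_{vw}|v-w|^2\Big)\alpha+O(\cE).\label{eq:three}
\end{align}

It remains to express $\fr1$, $\fr{x_0}$, and $\alpha$ through $\ell$.
\begin{itemize}
\item The total mass is one per unit volume, so $\fr1+\fr{x_0}=1+O(\cE)$.
\item The derivation of (\ref{eq:three}) applies also to the cell volumes $V_i=\int\vartheta_i$, for which $V\equiv1$. Here $a_v=0$, and dilating the lattice shows that the coefficient of $\alpha$ is $d/2$. Hence $\fr1+d\alpha/2=1+O(\cE)$.
\item At a deep site, $\int_{\mathcal C_i}\log\bar n\,d\nu=m_i-1+O(\ep(y_i))$ by (\ref{eq:four}). The remaining mass contributes $O(\cE)$, because $|\log\bar n|\le2+n$. Hence $\ell=\fr{x_0}+O(\cE)$.
\end{itemize}
Substituting these three relations into (\ref{eq:three}) proves (a).

\end{document}
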